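# Optimal Oblivious Lower Bounds for Non-Monotone Weighted Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissociation bounds a weighted model count by replacing a variable with independent copies. If the variable occurs with both signs, the known oblivious lower bounds set the copies of one sign to false. We ask how much probability that sign can keep. Both signs can be kept if and only if the formula is closed under resolution. For closed formulas with clauses of length at most $k$, we give the exact answer: when the likelier literal keeps its probability $p$, the other may have probability $b$ precisely when $kpb\le(1-p)(1-b^k)$. Closed Horn formulas obey this rule with $k=2$, however long their clauses are. We also characterize the formulas for which separating the signs loses nothing. After polynomial-time preprocessing, these include every weighted 2-CNF.

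## 1 INTRODUCTION

Weighted model counting (WMC) asks for the probability that independent Boolean variables satisfy a formula. Many inference tasks reduce to it, and its intractability has motivated schemes that simplify a model while moving its count in a known direction. Mini-buckets (Dechter and Rish, 2003) and node splitting (Choi et al., 2007) are standard examples. *Dissociation* (Gatterbauer and Suciu, 2014) replaces the occurrences of a variable by independent copies. A dissociation bound is *oblivious* if the weights of the copies are chosen without reading the weights of other variables.

For a monotone formula in conjunctive normal form (CNF), giving every copy the original probability yields a lower bound. Chou, Gatterbauer and Gogate (2018) extended dissociation to non-monotone weighted 2-CNFs (W2CNFs). Apart from one special case involving equivalent variables, their lower bounds give probability zero to every copy of one sign. Other work optimizes the weights in the monotone case (Van den Heuvel et al., 2018), and we know of no improvement for mixed signs.

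The zero has a simple cause. Once $X$ and $\overline X$ are independent, both can be true, and a contradiction can acquire positive probability. However, both can also be false, which destroys true models. This suggests our question: *when does the second effect pay for the first, and at what rate?*

Our results are as follows. (1) For formulas closed under resolution, we find the optimal oblivious lower bound that preserves the likelier literal, for every clause length and every probability (Theorem 10). (2) We show that the earlier condition $ab=0$ on the two literal weights can be relaxed to $ab\le p(1-p)/k$, and that the constant $k$ is best possible (Theorem 13). (3) We show that closure is necessary (Proposition 15). (4) We give a polynomial-time test for when the separation is exact, and deduce that non-monotone W2CNFs reduce to monotone ones without loss (Theorem 17 and Corollary 18).

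The main proof uses two established techniques. It compares pivotal probabilities along a path of distributions, as Aizenman and Grimmett (1991) do for percolation. It also encodes a configuration by its first critical clause, in the manner of Razborov (1995) and Paturi et al. (1999). Gribkoff et al. (2014) observed earlier that resolution can simplify exact counting in the presence of negation.

## 2 BACKGROUND

Let $\mathbf X=\{X_1,\dots,X_n\}$ be Boolean variables. A *clause* is a possibly empty set of literals containing no complementary pair. A CNF $F$ is a set of clauses. It is *monotone* if no variable occurs with both signs, and *Horn* if each clause has at most one positive literal.

### 2.1 WEIGHTED MODEL COUNTING

Each $X_i$ is true independently with probability $p_i$, and we write $\overline{p_i}=1-p_i$. The weighted model count $Z_F$ is the probability that $F$ is true. The case in which every $p_i=1/2$ is called *unweighted*.

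### 2.2 RESOLUTION

Clauses $C$ and $D$ *clash* on $X$ if one contains $X$ and the other contains $\overline X$. If they clash on no other variable, their *resolvent* on $X$ is $(C\cup D)\setminus\{X,\overline X\}$.

**Definition 1.** (Closed formula). *$F$ is closed if every resolvent of two clauses of $F$ contains a clause of $F$.*

The prime implicates of any Boolean function form a closed CNF. The "minimal" W2CNFs produced by the preprocessing of Chou et al. (2018) are also closed. The next fact is classical (cf. Quine, 1955).

**Lemma 2.** *$F$ is closed iff every partial assignment that falsifies no clause extends to a model.*

*Proof.* Let $F$ be closed, and extend the assignment one variable at a time. If both values of the next variable falsify a clause, those two clauses have a resolvent that is already falsified. It contains a clause of $F$, a contradiction. Conversely, the partial assignment that falsifies exactly the literals of a resolvent has no extension to a model. It must therefore falsify a clause, which lies inside the resolvent. ∎

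### 2.3 MONOTONE DISSOCIATION

**Theorem 3.** (Gatterbauer and Suciu, 2014). *In a CNF with only positive literals, distribute the occurrences of $X_i$ among independent copies with probabilities $p_{i;1},\dots,p_{i;d}$. The new count is an upper (U) or lower (L) bound under these conditions:*

- *U:* $\prod_j p_{i;j}\ge p_i$.
- *L:* $p_{i;j}\le p_i$ *for all $j$.*

Repeated use of this theorem turns a monotone formula into a tractable one. We study the step that makes a formula monotone.

## 3 SIGN DISSOCIATION

A *state* gives a truth value to each of the $2n$ literals, with no consistency requirement. It satisfies $F$ if every clause has a true literal. This is the dual-rail reading of a formula (Bryant et al., 1987), under which $F$ is monotone in $2n$ variables.

**Definition 4.** (Sign dissociation). *Make all literals independent, with $X_i$ true with probability $a_i$ and $\overline{X_i}$ true with probability $b_i$. We write $\widetilde Z_F(\mathbf a,\mathbf b)$ for the probability that this state satisfies $F$.*

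**Example 5.** *The unweighted formula $(\overline X\vee Y)(\overline Y\vee W)$ has count $1/2$. Giving every literal weight $1/2$ yields $9/16$, which is too large. Now add the resolvent $\overline X\vee W$. The dissociated formula becomes the path $Y-\overline X-W-\overline Y$, whose count is exactly $1/2$.*

### 3.1 CORRELATED LITERALS

We connect $Z_F$ to $\widetilde Z_F$ through a larger family of distributions. The pairs $(X_i,\overline{X_i})$ remain independent of one another, and pair $i$ has parameters

$$a_i=\Pr[X_i\text{ true}],\qquad b_i=\Pr[\overline{X_i}\text{ true}],\qquad c_i=\Pr[\text{both true}].$$

Let $\Psi$ be the probability that the state satisfies $F$. It is a polynomial in the parameters. It equals $Z_F$ at $(p_i,\overline{p_i},0)$ and $\widetilde Z_F(\mathbf a,\mathbf b)$ at $(a_i,b_i,a_ib_i)$.

A *context* for $X_i$ is a state of the other pairs that satisfies all clauses not mentioning $X_i$. A context *needs* a literal $L$ of $X_i$ if some clause containing $L$ has all its other literals false. A context that needs both literals is a *conflict*.

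Let $P_i^0,P_i^+,P_i^-,P_i^{\pm}$ be the probabilities that the other pairs form a context needing, respectively, neither literal, only $X_i$, only $\overline{X_i}$, and both. These do not depend on the parameters of pair $i$, and

$$\Psi=P_i^0+a_iP_i^++b_iP_i^-+c_iP_i^{\pm}.\tag{1}$$

Hence replacing one triple by a coordinatewise smaller one cannot increase $\Psi$. Along a differentiable path of parameters,

$$\Psi'=\sum_i\left(a_i'P_i^++b_i'P_i^-+c_i'P_i^{\pm}\right).\tag{2}$$

Comparing $(a_i,b_i,a_ib_i)$ with $(p_i,\overline{p_i},0)$ recovers the known bounds. They are Theorem 14 of Chou et al. (2018) with one copy per sign.

**Proposition 6.** *For every CNF, $\widetilde Z_F(\mathbf a,\mathbf b)$ is an upper or lower bound on $Z_F$ if, for all $i$:*

- *U:* $(a_i\ge p_i)\wedge(b_i\ge\overline{p_i})$.
- *L:* $(a_i\le p_i)\wedge(b_i\le\overline{p_i})\wedge(a_ib_i=0)$.

### 3.2 BOUNDING CONFLICTS

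To allow $a_ib_i>0$, we must control $P_i^{\pm}$. In a closed formula, a conflict can come only from clauses that clash more than once.

**Definition 7.** (Guards and clash width). *Let $L$ be a literal of a clause $C$. A guard of $C$ at $L$ is a set $G\subseteq C\setminus\{L\}$ with the following property: every clause that contains $\overline L$ and clashes with $C$ on a second variable contains the negation of a literal of $G$. The clash width $\kappa(L)$ is the least $k\ge1$ such that every clause containing $L$ has a guard at $L$ of size at most $k-1$.*

**Example 8.** *(i) The set $C\setminus\{L\}$ is always a guard. So $\kappa(L)\le k$ if the clauses containing $L$ have length at most $k$. (ii) If no two clauses clash twice, the empty set is always a guard, and $\kappa(L)=1$. (iii) In a Horn formula, a clause containing $X$ has no other positive literal. It can therefore clash a second time with $C\ni\overline X$ only through the positive literal of $C$. Thus $C$ has a guard at $\overline X$ that is empty or consists of one positive literal.*

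Call a literal $M$ *$r$-consistent* under a distribution if

$$\Pr[M\text{ false and }\overline M\text{ true}]\ \ge\ r\Pr[M\text{ false}].$$

**Lemma 9.** (Conflict lemma). *Let $F$ be closed, let $L$ be a literal of $X_i$, and let $0<r\le1$. Suppose every clause containing $L$ has a guard at $L$ made of at most $k-1$ literals, all $r$-consistent. Write $P_i^L$ for $P_i^+$ if $L=X_i$, and for $P_i^-$ otherwise. Then*

$$r^{k-1}P_i^{\pm}\ \le\ (1-r^{k-1})\,P_i^L.$$

*Proof.* Order the clauses containing $L$, and fix such a guard $G_C$ for each. Let $\mathcal N$ be the set of contexts that need $L$, so that $\Pr[\mathcal N]=P_i^L+P_i^\pm$. For $\omega\in\mathcal N$, let $C(\omega)$ be the first clause containing $L$ whose other literals are all false. Obtain $T(\omega)$ from $\omega$ by making $\overline M$ true for every $M\in G_{C(\omega)}$.

This turns no literal false, and it changes no literal of $C=C(\omega)$. Hence $T(\omega)\in\mathcal N$ and $C(T(\omega))=C$.

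We claim that $T(\omega)$ does not need $\overline L$. Suppose some clause $D\ni\overline L$ has all its other literals false in $T(\omega)$. If $D$ clashes with $C$ on a second variable, it contains $\overline M$ for some $M\in G_C$, and that literal is true. So $C$ and $D$ clash only on $X_i$, and all literals of their resolvent are false. By closure, the resolvent contains a clause of $F$. That clause is false and does not mention $X_i$, which is impossible in a context. The claim follows.

Now fix $\omega'$ in the image of $T$, and let $G=G_{C(\omega')}$. Every preimage $\omega$ has $C(\omega)=C(\omega')$. It therefore agrees with $\omega'$ outside the variables of $G$, and it makes every $M\in G$ false. Let $w$ be the probability of the common part outside these variables. Then

$$\Pr[\omega']=w\prod_{M\in G}\Pr[M\text{ false},\overline M\text{ true}]\ \ge\ r^{k-1}w\prod_{M\in G}\Pr[M\text{ false}]\ \ge\ r^{k-1}\Pr[T^{-1}(\omega')].$$

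Summing over $\omega'$ gives $P_i^L\ge r^{k-1}(P_i^L+P_i^\pm)$. ∎

## 4 OBLIVIOUS LOWER BOUNDS FOR CLOSED FORMULAS

### 4.1 KEEPING THE LIKELIER LITERAL

For an integer $k\ge1$ and $p\in[0,1]$, let $\beta_k(p)$ be the solution $b\in[0,1]$ of

$$k\,p\,b=\overline p\,(1-b^k).\tag{3}$$

The left side minus the right is strictly increasing in $b$, nonpositive at $0$ and nonnegative at $1$. So the solution exists and is unique. We have $\beta_1(p)=\overline p$ and $\beta_2(1/2)=\sqrt2-1$. For $p>0$, the inequalities $1-b\le1-b^k\le1$ give

$$\frac{\overline p}{kp+\overline p}\ \le\ \beta_k(p)\ \le\ \frac{\overline p}{kp}.$$

The left-hand value is obtained by dividing the odds of the literal by $k$.

By renaming literals we may assume that every $p_i\ge1/2$.

**Theorem 10.** (Optimal oblivious lower bounds).

*(a) Let $F$ be closed, with $p_i\ge1/2$ and integers $k_i\ge\kappa(\overline{X_i})$ for all $i$. Then $\widetilde Z_F(\mathbf a,\mathbf b)\le Z_F$ if, for all $i$:*

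- *L:* $(a_i\le p_i)\wedge\big(b_i\le\beta_{k_i}(p_i)\big)$.

*In particular, $k_i=k$ is allowed if all clauses have length at most $k$.*

*(b) Fix any $k\ge1$ and $p\in[0,1]$. Let $a\ge p$ and $b\ge\beta_k(p)$, with at least one inequality strict. Then some closed $F$ with clauses of length at most $k$ and all $p_i=p$ has $\widetilde Z_F>Z_F$ when all $(a_i,b_i)=(a,b)$.*

*Proof.* (a) Put $\beta_i=\beta_{k_i}(p_i)$. By monotonicity it suffices to treat the weights $(p_i,\beta_i)$. For $t\in[0,1]$, let $r_i=\max(t,\beta_i)$ and

$$a_i(t)=p_i,\qquad c_i(t)=\frac{\overline{p_i}\,(1-r_i^{k_i})}{k_i},\qquad b_i(t)=\overline{p_i}\,r_i+c_i(t).$$

Pair $i$ then has the following distribution.

| both true | only $X_i$ true | only $\overline{X_i}$ true | both false |
|---|---|---|---|
| $c_i$ | $p_i-c_i$ | $\overline{p_i}\,r_i$ | $\overline{p_i}(1-r_i)$ |

The entries are nonnegative, because $r_i\ge\beta_i$ and (3) give $c_i\le p_i\beta_i$. At $t=1$ the triple is $(p_i,\overline{p_i},0)$. At $t=0$ it is $(p_i,\beta_i,p_i\beta_i)$, again by (3). We must therefore show that $\Psi(0)\le\Psi(1)$.

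We first check that every literal is $t$-consistent. The table shows that $X_i$ is $r_i$-consistent. For $\overline{X_i}$, the required inequality is

$$p_i-c_i\ \ge\ r_i\big(p_i-c_i+\overline{p_i}(1-r_i)\big),$$

or equivalently $(1-r_i)(p_i-c_i-\overline{p_i}r_i)\ge0$. This holds because $1-r^k\le k(1-r)$ implies $c_i+\overline{p_i}r_i\le\overline{p_i}\le p_i$. Since $r_i\ge t$, both literals are $t$-consistent.

For all but finitely many $t\in(0,1)$, equation (2) gives

$$\Psi'(t)=\sum_{i:\ \beta_i<t}\overline{p_i}\left[(1-t^{k_i-1})P_i^--t^{k_i-1}P_i^{\pm}\right].$$

Each bracket is nonnegative by Lemma 9 with $L=\overline{X_i}$ and $r=t$. As $\Psi$ is continuous, $\Psi(0)\le\Psi(1)$.

(b) If $a>p$, use the unit clause $X$. If $p=1$ and $b>0$, use the unit clause $\overline X$. It remains to treat $a=p<1$ and $b>\beta_k(p)$. Let

$$E_k=\bigwedge_{i=1}^k\Big(\overline{X_i}\vee\bigvee_{j\ne i}X_j\Big).$$

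Any two of its clauses clash twice, so $E_k$ is closed. An assignment falsifies it iff exactly one variable is true, which has probability $kp\,\overline p^{\,k-1}$.

A dissociated state can fail in two ways. Either exactly one positive literal is true and its negation is false, or no positive literal is true and some negative literal is false. The total probability is $kp\,\overline p^{\,k-1}(1-b)+\overline p^{\,k}(1-b^k)$. Thus

$$\widetilde Z_{E_k}-Z_{E_k}=\overline p^{\,k-1}\left(kpb-\overline p\,(1-b^k)\right),\tag{4}$$

which is positive when $b>\beta_k(p)$. ∎

**Corollary 11.** (Horn formulas). *For a closed Horn formula and arbitrary $p_i$, the weights $a_i=p_i$ and $b_i=\beta_2(p_i)$ give a lower bound. For this class, neither weight can be increased at any value of $p$.*

*Proof.* The hypothesis $p_i\ge1/2$ was used only to make negative literals $t$-consistent. The guards of Example 8(iii) contain no negative literal and have size at most one. Optimality follows because unit clauses and $E_2$ are Horn. ∎

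**Example 12.** *Theorem 10 cannot be obtained by the usual analysis of one variable under all valuations of the others. In $E_2=(\overline{X_1}\vee X_2)(X_1\vee\overline{X_2})$, dissociate $X_1$ first. The valuation with both of its literals false needs both literals of $X_2$, so that analysis demands $a_2b_2=0$. The proof above avoids this by moving all variables together.*

### 4.2 OTHER CHOICES OF WEIGHTS

One may prefer to keep the less likely literal, or to reduce both. A single product condition covers these choices.

**Theorem 13.** (Product condition). *Let $F$ be closed, let the $p_i$ be arbitrary, and let $k_i\ge\max(\kappa(X_i),\kappa(\overline{X_i}))$ be integers. Then $\widetilde Z_F(\mathbf a,\mathbf b)\le Z_F$ if, for all $i$:*

- *L:* $(a_i\le p_i)\wedge(b_i\le\overline{p_i})\wedge\big(a_ib_i\le p_i\overline{p_i}/k_i\big)$.

*For closed formulas with clauses of length at most $k$, where $k\ge2$, the divisor $k$ cannot be replaced by a smaller constant.*

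*Proof.* We describe the path for one pair and omit the index. Put $m=p\overline p$ and

$$c(t)=m(1-t^k)/k,\qquad d(t)=m(1-t)-c(t)\ \ge 0.$$

The hypotheses give

$$d(0)=m-m/k\ \le\ p\overline p-ab=(p-a)\overline p+a(\overline p-b)\ \le\ (p-a)+(\overline p-b).$$

We can therefore choose $\gamma\in[0,1]$ with $(1-\gamma)d(0)\le p-a$ and $\gamma d(0)\le\overline p-b$. Set

$$a(t)=p-(1-\gamma)d(t),\qquad b(t)=\overline p-\gamma d(t).$$

Both literals are false with probability $c(t)+d(t)=m(1-t)$. The two states with exactly one true literal have probabilities at least $p-m\ge0$ and $\overline p-m\ge0$. So the path consists of distributions. Each literal is false with probability at least $\min(p,\overline p)\ge m$, and is therefore $t$-consistent.

Since $c'=-mt^{k-1}$ and $d'=-m(1-t^{k-1})$, the pair contributes

$$m\left[(1-t^{k-1})\big((1-\gamma)P^++\gamma P^-\big)-t^{k-1}P^\pm\right]$$

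to (2). This is nonnegative by Lemma 9 applied to both literals. Hence $\Psi(0)\le\Psi(1)=Z_F$. At $t=0$ each triple is coordinatewise at least $(a,b,ab)$, so (1) gives $\widetilde Z_F\le\Psi(0)$.

For the last statement, let $1\le k'<k$. Take $k'/k<p<1$, $a=p$ and $b=\overline p/k'$. Then (4) is positive. ∎

For unweighted counting, it is natural to give all literals one weight. Let $\alpha_k$ be the largest common weight that yields a lower bound for every unweighted closed formula with clauses of length at most $k$.

**Proposition 14.** *As $k\to\infty$, $\alpha_k=(1+o(1))\sqrt{(\ln2)/k}$.*

*Proof.* The CNF of a parity constraint on $k$ variables is closed and has count $1/2$. A state satisfies it whenever some variable has both literals true. Hence $1-(1-\alpha_k^2)^k\le1/2$, which gives the upper estimate.

For the lower estimate, choose $\alpha$ so that $\theta=\alpha^2/(\alpha^2+(1-\alpha)^2)$ equals $1-2^{-1/k}$. This $\alpha$ has the stated asymptotics. Condition on the set $W$ of variables whose two literals have equal values, and on the assignment $\sigma$ defined by the other pairs. Given $W$, the assignment $\sigma$ is uniform. It therefore suffices to bound the conditional probability of satisfaction by the count of the restricted formula $F|\sigma$.

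We may assume that $F|\sigma$ has no empty clause. Let $\tau$ be the least size of a set of variables meeting all its clauses. Any assignment to the remaining variables extends to a model by Lemma 2, so $Z_{F|\sigma}\ge2^{-\tau}$.

Let $N$ be the set of variables with both literals true. It contains each variable of $W$ independently with probability $\theta$, and the state satisfies $F$ iff $N$ meets every clause of $F|\sigma$. Repeatedly choose a clause with no variable known to be in $N$, and examine its unexamined variables until one is found in $N$. Each round succeeds with conditional probability at most $1-(1-\theta)^k=1/2$. Satisfaction requires at least $\tau$ consecutive successes, so it has probability at most $2^{-\tau}$. ∎

### 4.3 THE ROLE OF CLOSURE

A *rule* is a pair of functions $a(p),b(p)$ applied to every variable. It *keeps both signs* if $a(p)>0$ whenever $p>0$, and $b(p)>0$ whenever $p<1$.

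**Proposition 15.** *A CNF $F$ admits a rule that keeps both signs and gives a lower bound for all $\mathbf p\in[0,1]^n$ iff $F$ is closed.*

*Proof.* If $F$ is closed, apply Theorem 13 with $a=p$ and $b=\overline p/n$. Otherwise, some resolvent $R$ contains no clause. Give the literals of $R$ probability zero, and give all other variables probability $1/2$. Then $Z_F=0$. Every clause has a literal outside $R$, and all such literals receive positive weight. So $\widetilde Z_F>0$. ∎

The closure of a general CNF can be exponentially large and can have long clauses. It can, however, be confined to a chosen set of variables.

**Corollary 16.** *Let $A\subseteq\mathbf X$. Suppose every resolvent on a variable of $A$ contains a clause of $F$, and each clause has at most $k$ variables of $A$. Then the bounds of Theorems 10(a) and 13 hold with $k_i=k$ when only the variables of $A$ are dissociated.*

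*Proof.* Condition on the variables outside $A$. Two clauses that survive the restriction have all their outside literals false, so they cannot clash outside $A$. If their restrictions have a resolvent, then so do the original clauses. That resolvent contains a clause of $F$, whose outside literals are also false. The restricted formula is therefore closed, with clauses of length at most $k$. Apply the theorems and average. ∎

## 5 LOSSLESS DISSOCIATION

### 5.1 CHARACTERIZING EXACTNESS

Proposition 6 gives $\widetilde Z_F(\mathbf p,\overline{\mathbf p})\ge Z_F$. We now determine when equality holds.

The set of models of $F$ is *lopsided*, or *ample*, if $\forall B\,\exists N\,F$ is equivalent to $\exists N\,\forall B\,F$ for all disjoint sets of variables $B$ and $N$. These sets were introduced by Lawrence (1983). Bandelt et al. (2006) give this definition and several equivalent ones, including that the number of models equals the number of shattered sets.

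The next theorem is a weighted relative of that counting identity. Its condition 3 is the signed-circuit axiom, whose connection with lopsidedness is due to Bandelt et al. (2026). We include a direct proof of that part too.

**Theorem 17.** *For a CNF $F$, the following are equivalent.*

1. *$\widetilde Z_F(\mathbf p,\overline{\mathbf p})=Z_F$ for all $\mathbf p\in[0,1]^n$.*
2. *This equality holds for some $\mathbf p\in(0,1)^n$.*
3. *Whenever clauses $C$ and $D$ clash on $X$, the set $R=(C\cup D)\setminus\{X,\overline X\}$ contains a clause of $F$, even if $R$ has complementary literals.*
4. *$F$ is closed and its set of models is lopsided.*

*Proof.* Condition 3 says exactly that no conflict exists. If it fails, the state of the other pairs whose false literals are precisely $R$ is a conflict for $X$. Conversely, if $C$ and $D$ witness a conflict, all literals of $R$ are false in a context, so $R$ contains no clause.

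Along the path $(p_i,\overline{p_i},t\,p_i\overline{p_i})$, equation (2) gives

$$\widetilde Z_F(\mathbf p,\overline{\mathbf p})-Z_F=\int_0^1\sum_ip_i\overline{p_i}\,P_i^\pm(t)\,dt.$$

This vanishes if there are no conflicts, so 3 implies 1. For $\mathbf p\in(0,1)^n$ and $t>0$, every state has positive probability, so 2 implies 3. Clearly 1 implies 2.

Assume 3. Then $F$ is closed. Suppose $\forall B\,\exists N\,F$ holds under an assignment $\sigma$ to the other variables. Extend $\sigma$ to a state with both literals false on $B$ and both true on $N$. This state satisfies $F$, since a false clause would avoid $N$ and be falsified by $\sigma$ together with some assignment to $B$. As there are no conflicts, we can turn one literal of each variable of $N$ false, one variable at a time, while still satisfying $F$. The resulting assignment to $N$ witnesses $\exists N\,\forall B\,F$. This proves 4.

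Finally, assume 4, and suppose $R$ contains no clause. Let $B$ be the variables with both literals in $R$, and let $N$ be those with neither. Let $\sigma$ falsify the remaining literals of $R$. By Lemma 2, $\forall B\,\exists N\,F$ holds under $\sigma$. Hence a single assignment to $N$ works for every assignment to $B$. Since $X\in N$, it falsifies the literal of $X$ in one of $C$ and $D$. A suitable assignment to $B$ then falsifies that whole clause, a contradiction. ∎

Condition 3 can be checked in polynomial time by examining triples of clauses.

### 5.2 WEIGHTED 2-CNF

Two binary clauses clash twice exactly when they have the form $(L\vee M)(\overline L\vee\overline M)$. These are the "two-occurrence neighbors" of Chou et al. (2018). Such a pair asserts $M\equiv\overline L$, so it can be removed by substitution.

**Algorithm 1:** Lossless monotone form of a W2CNF

1. Set $s=1$.
2. Add resolvents until $F$ is closed. If the empty clause appears, return $0$.
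3. If $F$ contains $L\vee M$ and $\overline L\vee\overline M$:
   - Put $u=\Pr[L]\Pr[\overline M]$ and $v=\Pr[\overline L]\Pr[M]$. If $u+v=0$, return $0$.
   - Substitute $\overline L$ for $M$ and $L$ for $\overline M$, and delete tautologies.
   - Set $\Pr[L]=u/(u+v)$, multiply $s$ by $u+v$, and go to step 2.
4. Return $s$ and the sign dissociation of $F$ with weights $(\mathbf p,\overline{\mathbf p})$.

**Corollary 18.** *Algorithm 1 runs in polynomial time. It either correctly returns $0$, or returns a number $s$ and a monotone W2CNF on at most $2n$ variables whose count, multiplied by $s$, is exactly the input count.*

*Proof.* Steps 2 and 3 preserve $sZ_F$. There are at most $n$ substitutions, and only $O(n^2)$ clauses of length at most two. At the end the formula is closed and no two clauses clash twice. Condition 3 of Theorem 17 therefore holds. ∎

Together with Theorem 3, this shows that after preprocessing, *every copy of every literal may keep its full probability* in a lower bound. It also gives a correlation inequality for non-monotone constraints.

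**Corollary 19.** *Suppose $F$ satisfies the conditions of Theorem 17, and partition its clauses into $F_1,\dots,F_m$. Then $Z_F\ge\prod_jZ_{F_j}$.*

*Proof.* With weights $(\mathbf p,\overline{\mathbf p})$, we have $Z_F=\widetilde Z_F\ge\prod_j\widetilde Z_{F_j}\ge\prod_jZ_{F_j}$. The first inequality holds because increasing events under a product measure are positively correlated (Harris, 1960). The second is Proposition 6. ∎

## 6 COMPARISON WITH EARLIER BOUNDS

The lower-bound conditions in Theorem 14 of Chou et al. (2018) are valid, and they are forced when every valuation of the neighbors can occur. On minimal W2CNFs they are not optimal, because the valuations that force a zero are excluded by resolvents already in the formula.

Closing a formula does not change the zero-weight bound of Proposition 6. If $\overline L$ is always false and $D\ni\overline L$ is satisfied, then so is every resolvent of $D$ on that variable. Thus, whichever signs are kept, Theorem 13 applied to the closure gives a bound at least as large as Proposition 6 applied to the original formula. This comparison concerns the separation of signs. Later applications of Theorem 3 must also handle the added clauses.

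Table 1 evaluates five closed, unweighted formulas. Counts multiply over disjoint copies, so each improvement grows exponentially under repetition.

**Table 1:** Lower bounds from sign dissociation, rounded down. The zero-weight bound uses the best choice of signs. The new bound uses $a=1/2$ and $b=\beta_k(1/2)$.

| Formula | $k$ | Zero weight | New bound | $Z_F$ |
|---|---|---|---|---|
| Closure of Example 5 | 1 | 0.375 | 0.500 | 0.500 |
| $W\Leftrightarrow X\wedge Y$ (Horn) | 2 | 0.375 | 0.464 | 0.500 |
| $X\oplus Y\oplus W=1$ | 3 | 0.125 | 0.474 | 0.500 |
| $X,Y,W$ not all equal | 3 | 0.375 | 0.602 | 0.750 |
| $E_3$ | 3 | 0.500 | 0.625 | 0.625 |

## 7 CONCLUSION AND FUTURE WORK

Closure under resolution is exactly what an oblivious lower bound needs in order to keep both signs. When the likelier literal is preserved, equation (3) gives the optimal weight for the other. For closed Horn formulas this weight does not depend on clause length, and for preprocessed W2CNFs no weight is lost.

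Two questions remain. We have not determined the full set of optimal pairs $(a,b)$ when the likelier literal is reduced. Theorem 13 gives a sufficient condition there, and Proposition 14 settles the symmetric unweighted case asymptotically. We have also not run experiments, and it would be useful to learn how best to choose the set $A$ in Corollary 16 when full closure is too expensive.
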